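# Exponentially Large Fairness-Utility Pareto Fronts in Rankings with a DBN Exposure Model and Two Items per Producer

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Dynamic Bayesian Network (DBN) exposure model, Kletti, Renders and Loiseau (SIGIR'22) gave an $O(n^3)$ algorithm that outputs the fairness-utility Pareto front of $n$ items as fewer than $n$ line segments. They measure unfairness item by item. Since a producer may own several items, one would like the same result when unfairness is the Euclidean distance between the producers' total exposures and their targets.

We prove that no such extension exists, even if every producer owns at most two items. For every fixed continuation probability in $(0,1)$ and every satisfaction probability, there are relevance values for which an exact description of the meritocratic Pareto front needs $2^{\Omega(n)}$ segments. Graded relevance does not remove the obstacle. With the DBN parameters and four of the relevance grades used in the experiments of Kletti et al., a suitably chosen feasible target forces $2^{\Omega(\sqrt n)}$ segments.

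## 1 Introduction

A ranking system decides how the attention of its users is shared among the producers of the ranked items. When a query is repeated, the system can vary its rankings and give up some user utility for a fairer share. The best available compromises form the Pareto front.

Kletti, Renders and Loiseau compute this front geometrically, first for a Position Based Model (PBM) [10] and then for the DBN model [11]. They work in the *expohedron*, the polytope of feasible expected exposures. Their algorithm starts from the fair point and visits faces of decreasing dimension, so its output has at most $n$ corners.

In that setting each item counts as its own producer. An author with two papers, or a seller with two products, is more naturally judged by total exposure. Mai et al. [12] extended the geometric method to such groups of items in a PBM. They observed that its running time grows quickly, and they left the number of segments undetermined.

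At first sight the DBN model is a favorable case for this extension. Its conservation law makes utility a function of the producers' exposures alone, so the front is again the projection of a half-line onto a polytope. We show that this projection can nevertheless be exponentially complicated. Hence no algorithm can list the exact front in a number of operations polynomial in $n$.

The contributions are the following. Throughout, the continuation probability $\gamma\in(0,1)$ and the satisfaction probability $\kappa$ are fixed.

1. For every $\kappa\in[0,1]$, we construct instances with meritocratic fairness and at most two items per producer whose front needs $2^{\Omega(n)}$ segments (Theorem 1).
2. For $\kappa>0$, we prove a bound of $2^{\Omega(\sqrt n)}$ with at most two items per producer and only four fixed relevance grades (Theorem 2). The grades must satisfy an independence condition, which holds in the experimental setting of [11]. Here the target is feasible but is chosen by the construction.
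3. For $\kappa>0$ and relevances below $1$, we show that $n^{2m}$ segments always suffice for $m$ producers (Proposition 2). In that case the exponent in Theorem 1 is optimal up to a factor $O(\log n)$.

## 2 Related Work

**Expohedra.** Fairness of exposure between groups was formulated by Singh and Joachims [17], and the Euclidean distance to a target exposure comes from Diaz et al. [3]. We use the DBN model [2] as set up in [11], with the group version of this distance used in [12]. We know of no earlier superpolynomial lower bound on the size of these fronts.

**Parametric flows and cuts.** Zadeh [18] showed that a minimum-cost flow can change exponentially often as its value grows. Lemma 3 uses his network, in the recursive form of Disser and Skutella [4]. Carstensen [1] proved an exponential bound for parametric minimum cuts (see also [14]), and Lemma 4 is a self-contained example of her phenomenon.

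Those constructions are free to choose the graph, the capacities and the dependence on the parameter. In a ranking problem, every item competes with every other, the exposure model dictates the capacities, and utility dictates the direction of the parameter. Our work consists in realizing the two examples under these constraints.

**Solution paths of convex programs.** Exponentially long regularization paths are known for support vector machines [7] and the Lasso [13]. We also use two classical ideas: products of binary variables can be encoded by closure constraints [15, 16], and level sets of an isotonic regression solve closure problems [9].

## 3 Model

**Setting.** A query has $n$ items with relevances $\rho\in[0,1)^n$. Item $i$ belongs to one of $m$ producers, denoted $o(i)$. The matrix $A\in\{0,1\}^{m\times n}$ has $A_{gi}=1$ exactly when $o(i)=g$.

**Exposure model.** For $\gamma\in(0,1)$ and $\kappa\in[0,1]$, let
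$$q_i=\gamma(1-\kappa\rho_i),\qquad p_i=1-q_i .$$
Thus $0<q_i\le\gamma$, and $p_i$ is the probability that a user who examines item $i$ stops there. The exposure of $i$ in a ranking $\pi$ is
$$\mathcal E_i(\pi)=\prod_{j\text{ ranked before }i}q_j .$$
The DBN-expohedron $\Pi$ is the convex hull of the vectors $\mathcal E(\pi)$. For $\kappa=0$ the model is a PBM with geometric exposures.

**User side utility.** The utility of $x\in\Pi$ is $\mathrm U(x)=\rho^\top x$. A *PRP ranking* sorts the items by nonincreasing relevance.

**(Un)fairness.** A *feasible target* is a vector $y^*=Ax^*$ with $x^*\in\Pi$. It is *meritocratic* if $x^*$ is proportional to $\rho$. The unfairness of $x$ is
$$\mathrm F(x)=\|Ax-y^*\|_2 .$$
With one item per producer, $\mathrm U$ and $\mathrm F$ are the objectives of [11] before normalization.

**Optimization problem.** We maximize $\mathrm U$ and minimize $\mathrm F$ over $\Pi$. A *description* of the front is a family of line segments in $\Pi$ such that:

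- all their points are Pareto-optimal;
- every Pareto-optimal pair $(\mathrm U,\mathrm F)$ is attained on one of them.

The *size* of the front is the least number of segments in a description. A description need not contain all Pareto-optimal vectors, which makes lower bounds on the size stronger.

## 4 The producer expohedron

We call $Y=A\Pi$ the *producer expohedron*.

**Properties.** The vectors $(p_i\mathcal E_i(\pi))_i$ are the greedy vectors of the submodular function $I\mapsto1-\prod_{i\in I}q_i$. By Edmonds' theorem [5, 6], the convex hull of the greedy vectors is the base polytope. So $x\in\Pi$ if and only if
$$\sum_{i\in I}p_ix_i\le1-\prod_{i\in I}q_i\quad\text{for all sets }I\text{ of items},\tag{1}$$
with equality for the set of all items. This equality is the hyperplane found in [11].

Linear optimization follows a classical ratio rule.

**Proposition 1.** *A ranking minimizes $w^\top\mathcal E(\pi)$ if and only if it sorts the items by nondecreasing $w_i/p_i$. If item $i$ has exposure $K$ and is directly followed by $j$, then exchanging them changes the utility by $K(1-\gamma)(\rho_j-\rho_i)$. In particular, the rankings of maximal utility are exactly the PRP rankings.*

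All proofs are in the Appendix. Given *prices* $\lambda\in\mathbb R^m$, we call $\lambda_{o(i)}/p_i$ the *index* of item $i$. Sorting by index minimizes $\lambda^\top y$ over $Y$.

For $\tau>0$, consider the problem
$$\min_{x\in\Pi}\ \tfrac12\mathrm F(x)^2-\tau\,\mathrm U(x).\tag{$P_\tau$}$$

**Lemma 1.** *The solutions of $(P_\tau)$ are Pareto-optimal and share one utility $U_\tau$, which is nondecreasing in $\tau$. Every Pareto-optimal vector of utility $U_\tau$ solves $(P_\tau)$.*

This gives a first way to bound the size from below.

**Lemma 2.** *Let $0<\tau_0<\dots<\tau_R$. Suppose there are an item $i$ and a number $c$ such that all solutions of $(P_{\tau_r})$ have $x_i<c$ for even $r$, and $x_i>c$ for odd $r$. Then the front has size at least $(R+1)/2$.*

When $\kappa>0$, the equality in (1) gives
$$\mathrm U(x)=\text{const}-\frac{1-\gamma}{\gamma\kappa}\,\mathbf 1^\top Ax .\tag{2}$$
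Let $y(t)$ be the Euclidean projection of $y^*-t\mathbf 1$ onto $Y$. By (2), the solutions of $(P_\tau)$ are the $x\in\Pi$ with $Ax=y(t)$, where $t=\tau(1-\gamma)/(\gamma\kappa)$.

**Proposition 2.** *Let $\kappa>0$, let the target be feasible, and let $N$ be the size of the front.*

1. *We have $N\le n^{2m}$.*
2. *The half-line $t>0$ is covered by at most $3N$ sets, on each of which $y(t)$ agrees with an affine function of $t$.*

## 5 Our lower bounds

### 5.1 Meritocratic fairness

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\kappa\in[0,1]$. For every sufficiently large $n$ there is an instance with $n$ items, at most two per producer, whose meritocratic target is feasible and whose front for this target has size $2^{\Omega(n)}$. For $\gamma=1/2$ the size is at least $2^{n/18-O(1)}$.*

The idea is to make exposure flow between producers. If two items have almost the same relevance, exchanging them moves exposure from one owner to the other at a small cost in utility. Such a pair acts as an arc of a network.

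**The network.** The nodes are $S_j,T_j$ for $0\le j\le L$. Arc $0$ goes from $S_0$ to $T_0$. Each level $1\le j\le L$ adds four arcs:

| number | $4j-3$ | $4j-2$ | $4j-1$ | $4j$ |
|---|---|---|---|---|
| arc | $S_j\to S_{j-1}$ | $T_{j-1}\to T_j$ | $S_{j-1}\to T_j$ | $S_j\to T_{j-1}$ |

For a vector $f$ on the arcs, put
$$\varphi_0=f_0,\qquad \varphi_j=f_{4j-3}+f_{4j},\qquad W(f)=\sum_{j=0}^{L-1}2^j\varphi_j .$$

**Lemma 3.** *Suppose the capacities are positive and satisfy $u_e\ge2u_{e-1}$. There are feasible $S_L$–$T_L$ flow values $0\le\varphi^{(0)}<\dots<\varphi^{(2^L)}\le u_{4L}$ with the following property. Every flow maximizing $W$ among those of value $\varphi^{(r)}$ has $f_0=0$ if $r$ is even, and $f_0=u_0$ if $r$ is odd.*

**The instance.** For each arc $e$ and each of its two endpoints $v$, create a producer with two items. One item joins the *hub* of $v$, and the other joins the *pair* of $e$. All remaining items are *fillers*, each with its own producer and its own distinct relevance.

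Let $\delta=1/(40L)$, and let $\ell\ge0$ be the least integer with $\gamma^{\ell+2}\le(1-\gamma)/2$. The base relevances $\bar\rho$ are, from highest to lowest:

- at least $L$ fillers in $(0.8,0.9)$;
- the hubs, where all items of hub $v$ have relevance $h_v\in(0.7,0.8)$;
- $L$ fillers in $(0.6,0.7)$;
- the pairs, where both items of pair $e$ have relevance $0.5+\delta e$, with $\ell$ fillers between consecutive pairs.

This requires $(18+4\ell)L+4$ items. We take $L$ as large as $n$ allows and put any extra items in the first group.

The decay of DBN exposures provides the capacities of Lemma 3. Each hub lets the producers at its node exchange exposure freely. The proof chooses the $h_v$ so that the meritocratic target makes $S_L$ the only source and $T_L$ the only sink. A small perturbation of $\bar\rho$ then encodes $W$. As a result, the exposure of one item alternates between low and high values $2^L$ times along the front.

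### 5.2 Graded relevance

Theorem 1 relies on very small differences in relevance, whereas many datasets have only a few grades. Consider four grades with stopping probabilities $p^{(0)}>p^{(1)},p^{(2)},p^{(3)}$, and let $r_a=p^{(a)}/p^{(0)}<1$. For $u\in\mathbb Z^3$, write $r^u=r_1^{u_1}r_2^{u_2}r_3^{u_3}$. We call the grades *independent* if $r^u=1$ only for $u=0$.

When $\kappa>0$, almost every choice of four grades is independent. The experiments of [11] use $\gamma=0.5$ and $\kappa=0.7$. Their grades $0,\frac14,\frac12,\frac34$ then have stopping probabilities $\frac{40}{80},\frac{47}{80},\frac{54}{80},\frac{61}{80}$. These grades are independent, because each of the primes $5$, $47$ and $3$ occurs in just one of the ratios $\frac{40}{61},\frac{47}{61},\frac{54}{61}$.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\kappa\in(0,1]$ and four independent grades in $[0,1)$. For every sufficiently large $n$ there is an instance with $n$ items of these grades, at most two per producer, and a feasible target for which the front has size $2^{\Omega(\sqrt n)}$.*

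The proof uses the fact that the normal vector of the DBN-expohedron is not parallel to $\mathbf 1$. Two items of one producer can therefore have indices in a fixed ratio $r_a\ne1$. Chains of producers turn these ratios into numbers of exponential precision.

**A closure problem.** Let $V$ consist of *rows* $R_i$, *columns* $C_j$ and *junctions* $J_{ij}$, where $1\le i,j\le L$ and junctions have $i\ne j$. Thus $|V|=L^2+L$. A set $Z\subseteq V$ is *closed* if $J_{ij}\in Z$ implies $R_i,C_j\in Z$. With $w_i=4^{i-1}$, define the *ideal slopes*
$$\bar b_{R_i}=2w_i4^{-L},\qquad \bar b_{C_j}=-2w_j4^{-L},\qquad \bar b_{J_{ij}}=0 .$$

**Lemma 4.** *Suppose $\sum_v|b_v-\bar b_v|\le16^{-L}/2$. Then there are $\alpha\in\mathbb R^V$ and $2^L$ values of $s$ at which $\sum_{v\in Z}(\alpha_v+sb_v)$ has a unique maximizer over closed sets, and these maximizers are all different.*

**The instance.** Each $v\in V$ is represented by a *wire*, which is a path in $\mathbb Z^3$. Each point $u$ of a wire carries a set of items, called a *site*, of *value* $r^u$. There are two kinds of producers, each with a reference price $\lambda^0_g$. Below, $\mathbf e_a$ is a unit vector.

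- A *link* is created for each edge $\{u,u+\mathbf e_a\}$ of a wire. It has price $r^{u+\mathbf e_a}$. It owns an item of grade $a$ in the wire's site at $u$, and an item of grade $0$ in its site at $u+\mathbf e_a$.
- A *weight* may be added to a site at $u$. It has price $r^u$ and owns one item of grade $0$ in that site.

Here grade $a$ means the grade with stopping probability $p^{(a)}$. At the reference prices, every item of a site at $u$ has index $r^u/p^{(0)}$.

Let $H$ be the least integer with $|V|r_3^H\le16^{-L}/2$, so $H=O(L)$. The wires are as follows.

- Row $R_i$ has a *stem* along the third axis from $(i,0,k)$ to $(i,0,H)$, and continues straight to $(i,L,H)$.
- Column $C_j$ has a stem from $(0,j,k)$ to $(0,j,H+1)$, and continues straight to $(L,j,H+1)$.
- Junction $J_{ij}$ is the edge from $(i,j,H)$ to $(i,j,H+1)$.

In each stem, $k$ is the largest integer for which the starting value is at least $2$. Rows and columns are pairwise disjoint. Junction $J_{ij}$ shares one lattice point with $R_i$ and one with $C_j$, but has its own sites there.

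The *slope* of wire $v$ is the following sum over its producers:
$$b_v=\sum_{g\in v}\lambda^0_g(1-\lambda^0_g).\tag{3}$$

**Lemma 5.** *Weights can be added so that $\sum_v|b_v-\bar b_v|\le16^{-L}/2$, with $O(L^2)$ items in total.*

The proof of Theorem 2 chooses a target for which the points of the front encode the solutions of the closure problem with slopes (3).

## 6 Conclusion

The short exact descriptions produced by the expohedron method do not extend from one item per producer to two. This holds for meritocratic fairness with unrestricted relevances, and for unrestricted feasible targets with four independent grades.

The bounds concern the exact front. They do not prevent computing one trade-off or approximating the whole curve. We leave open the case of two or three grades, and the case in which graded relevance and a meritocratic target are required together.

## Appendices

### A Proofs for Section 4

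**Proof of Proposition 1.** Let $i$ have exposure $K>0$ and be directly followed by $j$. Exchanging them lowers $\mathcal E_i$ by $Kp_j$, raises $\mathcal E_j$ by $Kp_i$, and changes nothing else. So $w^\top\mathcal E$ changes by $Kp_ip_j(w_j/p_j-w_i/p_i)$.

An unsorted ranking can therefore be improved. All sorted rankings have the same value, since they are connected by exchanges of adjacent tied items. The claims on utility follow from $p_i\rho_j-p_j\rho_i=(1-\gamma)(\rho_j-\rho_i)$. ∎

**Proof of Lemma 1.** A vector dominating a solution would have a smaller objective. Strict convexity in $Ax$ shows that all solutions share $Ax$, hence $\mathrm F$, hence $\mathrm U$. Adding the optimality inequalities for $\tau$ and $\tau'$ gives $(\tau-\tau')(U_\tau-U_{\tau'})\ge0$. Finally, two Pareto-optimal vectors of equal utility have equal unfairness. ∎

**Proof of Lemma 2.** Consecutive problems have disjoint solution sets, so Lemma 1 gives $U_{\tau_0}<\dots<U_{\tau_R}$. If a segment of a description attains three of these utilities, it attains three consecutive ones, at solutions of the corresponding problems. Along that segment $x_i$ is an affine function of the utility, so it cannot cross $c$ twice. Each segment thus attains at most two of the $R+1$ utilities. ∎

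**Proof of Proposition 2.** (1) By Proposition 1, the face of $Y$ minimizing $\lambda^\top y$ is determined by the signs of $h=\binom n2$ linear forms in $\lambda$. Such forms have at most $\sum_{j\le m}2^j\binom hj\le(2h+1)^m\le n^{2m}$ sign patterns. This bounds the number of nonempty faces.

For a face $G$ with outer normal cone $N_G$, the set of $t\ge0$ with $y^*-t\mathbf 1\in G+N_G$ is a closed interval, possibly empty. On it, $y(t)$ is the projection onto the affine hull of $G$, so it is affine. These intervals cover $[0,\infty)$. On an unbounded one, $y(t)$ is constant and has maximal utility.

Since $y(0)=y^*$, continuity shows that the curve attains every Pareto-optimal utility. Every preimage in $\Pi$ of a point $y(t)$ is Pareto-optimal, by Lemma 1 for $t>0$ and by (2) for $t=0$. Joining preimages of the endpoints of each piece gives a description.

(2) By Lemma 1, each $y(t)$ lies in the image under $A$ of one of the $N$ segments. Split each image into its two endpoints and its relative interior. The relative interior lies in the relative interior of a single face of $Y$. Whenever $y(t)$ lies there, it is the projection of $y^*-t\mathbf 1$ onto the affine hull of that face. ∎

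### B Proofs for Section 5.1

**Proof of Lemma 3.** Let $B_0=u_0$ and $B_j=u_{4j-3}+u_{4j-2}$. The growth of the capacities gives $B_{j-1}\le u_{4j-3}$, $B_j>2B_{j-1}$ and $B_L\le u_{4L}$.

Restricted to arcs $0,\dots,4j$, a flow is an $S_j$–$T_j$ flow of value $\varphi_j$. Conservation at $S_{j-1}$ and $T_{j-1}$ reads
$$f_{4j-1}=f_{4j-3}-\varphi_{j-1},\qquad f_{4j}=f_{4j-2}-\varphi_{j-1}.\tag{4}$$
Hence $\varphi_{j-1}\le\varphi_j$ and $\varphi_j+\varphi_{j-1}=f_{4j-3}+f_{4j-2}\le B_j$. In particular $\varphi_j\le B_j$ for all $j$, so
$$\varphi_{j-1}\le\Theta_j(\varphi_j),\qquad\text{where }\Theta_j(\varphi)=\min\{\varphi,\ B_j-\varphi,\ B_{j-1}\}.$$

For any $\varphi_L\in[0,B_L]$, equality can hold at all levels. Indeed, choose $f_{4j-3}\in[\varphi_{j-1},u_{4j-3}]$ and $f_{4j-2}\in[\varphi_{j-1},u_{4j-2}]$ with sum $\varphi_j+\varphi_{j-1}$, and define the other two arcs by (4). Call the resulting values $\varphi_j^*$ and the resulting objective $W^*$.

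For any flow of the same value, let $\Delta_j=\Theta_j(\varphi_j)-\varphi_{j-1}\ge0$. Each $\Theta_j$ is $1$-Lipschitz, so $|\varphi_j-\varphi_j^*|\le\sum_{i>j}\Delta_i$ and
$$\varphi_{j-1}-\varphi^*_{j-1}\le\sum_{i>j}\Delta_i-\Delta_j .$$
Multiplying by $2^{j-1}$ and summing gives $W-W^*\le-\sum_j\Delta_j$. Every maximizer therefore has $f_0=\Theta_1\circ\dots\circ\Theta_L(\varphi_L)$.

The map $\Theta_1$ takes the values $0,u_0,0$ at $0,u_0,B_1$. Suppose $\Theta_1\circ\dots\circ\Theta_{j-1}$ takes the values $0,u_0,\dots,0$ at $2^{j-1}+1$ increasing points of $[0,B_{j-1}]$. Add their mirror images under $\varphi\mapsto B_j-\varphi$, and delete one of the two middle points. This gives $2^j+1$ such points for level $j$. ∎

**Proof of Theorem 1.** Throughout, $L$ is large in terms of $\gamma$, and $n=O(L)$.

*Step 1: the target is feasible.* Suppose all relevances are at least $1/3$, and put
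$$k=\frac{1-\prod_iq_i}{\sum_ip_i\rho_i}\ge\frac{1-\gamma}{n}.$$
Then $k\rho$ satisfies the equality in (1). Let $c_0=(1-\gamma)/3$, so that $c_0\le p_i\rho_i\le1$. For a nonempty proper set $I$, the left side of (1) is at most $\min\{|I|/(c_0n),\,1-c_0/n\}$, and the right side is at least $1-\gamma^{|I|}$.

If $|I|\le c_0(1-\gamma)n$, the first term of the minimum suffices. Otherwise $\gamma^{|I|}\le c_0/n$ for large $n$, and the second suffices. So $y^*=kA\rho$ is feasible, and it is continuous in $\rho$.

*Step 2: the face of maximal utility.* Suppose the $h_v$ are distinct. Let $\Phi$ be the convex hull of the exposure vectors of the PRP rankings for $\bar\rho$. It is a product of polytopes, one for each hub and each pair, and the total exposure of each hub and pair is constant on it.

Let $x^0\in\Phi$ order each hub uniformly at random, and put first in each pair the item belonging to the tail of the arc.

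In pair $e$, a point of $\Phi$ moves an amount $f_e\in[0,u_e]$ from the tail's item to the head's item, relative to $x^0$. If $K_e$ is the exposure of the pair's first rank, then $(1-\gamma)K_e\le u_e\le K_e$. Hence
$$u_{e-1}\le\gamma^{\ell+2}K_e\le u_e/2 .$$

Let $K_v$ be the exposure of the first rank of hub $v$. The hub has at most four items, so each of its orders has probability at least $1/24$. By exchanging the first two items of one order, we can move any amount up to $(1-\gamma)K_v/24$ between any two of its items. By convexity, the hub allows every zero-sum change of $\ell_1$-norm at most $(1-\gamma)K_v/12$. The middle fillers give $u_{4L}\le\gamma^LK_v$. So for large $L$,
$$\text{each hub allows all zero-sum changes of }\ell_1\text{-norm at most }(32L+12)u_{4L}.\tag{5}$$

*Step 3: choosing the hub relevances.* Let $d_v$ be the degree of $v$. Let $\chi_{T_L}=1$, $\chi_{S_L}=-1$, and $\chi_v=0$ otherwise. Let $\omega_v$ be the average of the numbers of the arcs at $v$, plus $\chi_v/(2d_v)$. For $0<j<L$, these values are:

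| $v$ | $S_0$ | $T_0$ | $S_j$ | $T_j$ | $S_L$ | $T_L$ |
|---|---|---|---|---|---|---|
| $\omega_v$ | $\frac43$ | $2$ | $4j+\frac14$ | $4j+\frac34$ | $4L-\frac74$ | $4L-\frac54$ |

They differ pairwise by at least $1/2$. On the box $h_v\in0.8-\delta\omega_v+[0,\delta/4]$, the $h_v$ are therefore distinct, lie in $(0.7,0.8)$, and keep a fixed order.

Let $X_v$ be the total exposure, at $x^0$, of the $d_v$ producers at $v$. Both $X_v$ and $k$ are continuous on the box. The top fillers give $X_v\le2d_v\gamma^L$, so $0\le X_v/(kd_v)\le\delta/4$ for large $L$. Brouwer's fixed point theorem yields $h$ in the box with
$$h_v=0.8-\delta\omega_v+\frac{X_v}{kd_v}\quad\text{for all }v.$$
Fix this $h$, and let $\theta=k\delta/2$. The targets of the producers at $v$ then sum to $X_v+1.3\,kd_v-\theta\chi_v$.

For a network producer $g$, define
$$\beta_g=\big((Ax^0)_g-y^*_g+1.3\,k\big)/\theta ,$$
and put $\beta_g=0$ for fillers. A network producer has $(Ax^0)_g\le k\delta$ and $|y_g^*-1.3\,k|\le0.1\,k$. Consequently
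$$\sum_{g\text{ at }v}\beta_g=\chi_v,\qquad|\beta_g|\le8L+2 .\tag{6}$$

For $x\in\Phi$, write $z=A(x-x^0)$. This vector vanishes on fillers and has sum zero, so
$$\tfrac12\mathrm F(x)^2=\tfrac12\|z\|^2+\theta\beta^\top z+\text{const}.\tag{7}$$

*Step 4: flows appear.* Let $0\le\varphi\le u_{4L}$. We claim that the vectors $f$ of the points of $\Phi$ with $z=\varphi\beta$ are exactly the feasible flows of value $\varphi$.

Summing $z_g=\varphi\beta_g$ over the producers at $v$ shows that the net inflow at $v$ is $\varphi\chi_v$. Conversely, given such a flow, change the hub item of each producer $g$ by the amount that makes $z_g=\varphi\beta_g$. By (6), these changes sum to zero in each hub and have $\ell_1$-norm at most $4(8L+3)u_{4L}$ there. They are allowed by (5), which proves the claim.

For $\zeta>0$, define an affine function on $\Phi$ by $\Lambda(x)=\theta\beta^\top z+\zeta W(f)$. With the values of Lemma 3, let $\tau_r=1+\varphi^{(r)}/\theta$. By (7),
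$$\tfrac12\mathrm F(x)^2-\tau_r\Lambda(x)=\tfrac12\|z-\varphi^{(r)}\beta\|^2-\tau_r\zeta W(f)+\text{const}.\tag{8}$$
Let $W_r$ be the maximum of $W$ over flows of value $\varphi^{(r)}$. By the claim, a minimizer of (8) over $\Phi$ satisfies
$$\tfrac12\|z-\varphi^{(r)}\beta\|^2\le\tau_r\zeta\,(W(f)-W_r).$$
As $\zeta\to0$, every accumulation point of minimizers therefore gives a flow of value $\varphi^{(r)}$ that maximizes $W$. By Lemma 3 and compactness, we can fix $\zeta>0$ such that all minimizers of (8) have $f_0<u_0/3$ for even $r$, and $f_0>2u_0/3$ for odd $r$.

*Step 5: turning $\Lambda$ into utility.* Write $\Lambda(x)=\sum_i\Lambda_ix_i+\text{const}$. Let $\bar p_i$ be the stopping probabilities for $\bar\rho$, and take the relevances
$$\rho_i^\eta=\bar\rho_i+\eta\,\frac{\bar p_i\Lambda_i}{1-\gamma}.$$
For small $\eta>0$, Step 1 applies. Let $\mathrm U_\eta$ and $\mathrm F_\eta$ be the objectives of this instance, with its own exposures and its own meritocratic target. We view them as functions of a distribution $\mathcal D$ over rankings. Then $\mathrm F_\eta\to\mathrm F$ uniformly as $\eta\to0$.

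Fix a PRP ranking $\pi_0$ for $\bar\rho$, and let $D_\eta(\pi)=(\mathrm U_\eta(\pi)-\mathrm U_\eta(\pi_0))/\eta$. If $\pi$ is not a PRP ranking for $\bar\rho$, Proposition 1 gives $D_\eta(\pi)\to-\infty$.

Now exchange adjacent items $i,j$ with $\bar\rho_i=\bar\rho_j$, where $i$ comes first and has base exposure $K$. By Proposition 1, the change in $D_\eta$ tends to $K\bar p_i(\Lambda_j-\Lambda_i)$, which is the change in $\Lambda$. So for every PRP ranking $\pi$ of $\bar\rho$,
$$D_\eta(\pi)\to\Lambda(\mathcal E(\pi))-\Lambda(\mathcal E(\pi_0)).$$

In the perturbed instance, problem $(P_{\tau_r/\eta})$ amounts to minimizing
$$\tfrac12\mathrm F_\eta(\mathcal D)^2-\tau_r\sum_\pi\mathcal D(\pi)D_\eta(\pi).$$
Compare an optimal $\mathcal D$ with a fixed distribution over PRP rankings that minimizes (8). The optimal value stays bounded above, so the probability of each non-PRP ranking tends to zero. The terms of those rankings are eventually nonnegative. Hence every accumulation point of optimal distributions lies over $\Phi$ and minimizes (8).

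Let $i$ be the head's item in pair $0$. For small $\eta$, Lemma 2 applies with $c=x^0_i+u_0/2$ and the $2^L+1$ parameters $\tau_r/\eta$. The size is at least $2^{L-1}$. Finally, $L=\lfloor(n-4)/(18+4\ell)\rfloor$, and $\ell=0$ when $\gamma=1/2$. ∎

### C Proofs for Section 5.2

**Proof of Lemma 4.** Multiply the objective by $4^L$, and in this scale take
$$\alpha_{J_{ij}}=4w_iw_j,\qquad\alpha_{R_i}=\alpha_{C_i}=-2w_i\sum_{j\ne i}w_j .$$
First use the ideal slopes. Given the rows and columns of $Z$, it is best to include every allowed junction, and omitting one loses at least $4$.

Let $\sigma_i=1$ if $R_i\in Z$, and $-1$ otherwise. Let $\sigma'_j=-1$ if $C_j\in Z$, and $1$ otherwise. With all allowed junctions included, the objective is, up to a constant,
$$s\,w^\top(\sigma+\sigma')-\sum_{i\ne j}w_iw_j\sigma_i\sigma'_j .$$
Put $D=\{i:\sigma_i\ne\sigma_i'\}$. Up to a term independent of $Z$, this equals
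$$-\Big(\tfrac12w^\top(\sigma+\sigma')-s\Big)^2+\Big(\sum_{i\in D}w_i\sigma_i\Big)^2-2\sum_{i\in D}w_i^2 .\tag{9}$$

Take $s=w^\top\hat\sigma$ for some $\hat\sigma\in\{\pm1\}^L$. These $2^L$ numbers differ pairwise by at least $2$. There are three cases.

- If $\sigma=\sigma'=\hat\sigma$, then (9) is $0$.
- If $\sigma=\sigma'\ne\hat\sigma$, then (9) is at most $-4$.
- If $D\ne\emptyset$ has largest element $i$, then (9) is at most $(\tfrac43w_i)^2-2w_i^2\le-\tfrac29$.

So the maximizer is unique, determines $\hat\sigma$, and wins by at least $2/9$. Since $|s|\le4^L/3$, passing to the actual slopes changes the difference between any two sets by at most $4^L\cdot\frac{4^L}{3}\cdot\frac{16^{-L}}2=\frac16<\frac29$. ∎

**Proof of Lemma 5.** Let $\psi(\lambda)=\lambda(1-\lambda)$. Implied constants depend only on the ratios $r_a$. A junction has one link, so $0<b_v\le r_3^H$.

Consider a row or column. It has $O(L)$ sites, and the first has value in $[2,2/r_3)$. Prices decrease geometrically along the stem, and are at most $r_3^H$ on the remaining $L$ links. The links therefore contribute $O(1)$ to $|b_v|$. Each weight at the first site lowers the slope by between $2$ and $4/r_3^2$. So $O(1)$ such weights make the deficit $\bar b_v-b_v$ nonnegative and $O(1)$.

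Now visit the stem sites of value $\lambda\le1/2$ in order. At each, add as many weights as possible while keeping the deficit nonnegative. The deficit is then below $\psi(\lambda)$.

At the first such site $\psi(\lambda)\ge r_3/4$, and afterwards $\psi(\lambda)/\psi(r_3\lambda)\le1/r_3$. Each site thus receives $O(1)$ weights. The final deficit is at most $r_3^H$, and the choice of $H$ gives the claim. ∎

**Proof of Theorem 2.** Take the instance of Lemma 5 with $L=\Theta(\sqrt n)$ and at most $n-2$ items. Add a *guard* wire, consisting of one link from $(0,0,H')$ to $(0,0,H'+1)$. Choose $H'$ so large that its sites have the smallest values. Add weights to the guard to reach exactly $n$ items.

We use standard facts on dual cones and projections [8], and write $\mathcal C^*=\{z:\lambda^\top z\ge0\text{ for all }\lambda\in\mathcal C\}$.

*Step 1: a point of $Y$ and its cones.* Order the sites by increasing value. By independence, two sites tie only if they occupy the same lattice point. In that case put the junction's site first. Let $x^0$ be the average exposure of all rankings that list the sites in this order, and let $y^0=Ax^0$.

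Let $\mathcal C$ be the cone of prices $\lambda$ for which $y^0$ minimizes $\lambda^\top y$ over $Y$. By Proposition 1, these are the prices whose indices are constant on each site and nondecreasing along the order. Since $Y$ is a polytope,
$$z\in\mathcal C^*\ \Longrightarrow\ y^0+\varepsilon z\in Y\text{ for all small }\varepsilon>0.\tag{10}$$

Let $\lambda\in\mathcal C$, and let $g$ be the guard link. Then $\lambda_g/p^{(0)}\le\lambda_g/p^{(3)}$, which forces $\lambda_g\ge0$. The first index is thus nonnegative, and so are all indices and all prices. Hence $\mathcal C^*$ contains every nonnegative vector.

Let $\mathcal K\supseteq\mathcal C$ be obtained by dropping the inequalities between sites of different value. For $\mu\in\mathcal K$, the ratio $\mu_g/\lambda_g^0$ is the same for all producers meeting a site, and hence for all producers of a wire. So $\mathcal K$ consists of the vectors given by one number $\xi_v$ per wire, with
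$$\mu_g=\lambda^0_g\xi_v\ \text{ for }g\in v,\qquad \xi_{J_{ij}}\le\xi_{R_i},\qquad\xi_{J_{ij}}\le\xi_{C_j}.\tag{11}$$
Note that $\pm\lambda^0\in\mathcal K$. Also, for each $\mu\in\mathcal K$ we have $M\lambda^0+\mu\in\mathcal C$ once $M$ is large.

*Step 2: projecting onto $\mathcal K$ solves the closure problem.* Let $P_v=\sum_{g\in v}\lambda^0_g$ and $Q_v=\sum_{g\in v}(\lambda^0_g)^2$, so that $b_v=P_v-Q_v$. Take $\alpha$ from Lemma 4, and choose $a\in\mathbb R^m$ with $\sum_{g\in v}\lambda^0_ga_g=\alpha_v$ for all $v\in V$.

Let $\mu(s)$ be the projection of $a+s\mathbf 1$ onto $\mathcal K$. The guard's variable is unconstrained and separate from the others. The remaining variables $\xi(s)$ minimize
$$\sum_{v\in V}\Big(\tfrac12Q_v\xi_v^2-(\alpha_v+sP_v)\xi_v\Big)$$
subject to (11). Let $G_v=Q_v\xi_v(s)-\alpha_v-sP_v$ be the gradient, and let $Z(s)=\{v\in V:\xi_v(s)>s\}$. This set is closed.

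Raising $\xi$ uniformly on a closed set $Z$ preserves (11), so $\sum_{v\in Z}G_v\ge0$. On $Z(s)$ we can also lower $\xi$ slightly, so there the sum is zero. For every closed $Z$ we obtain
$$\sum_{v\in Z}(\alpha_v+sb_v)=\sum_{v\in Z}Q_v(\xi_v(s)-s)-\sum_{v\in Z}G_v\le\sum_{v\in Z(s)}Q_v(\xi_v(s)-s),$$
with equality for $Z=Z(s)$. So $Z(s)$ is a maximizer. At the $2^L$ values of $s$ from Lemma 4, the sets $Z(s)$ are all different. From now on, $s$ ranges over these finitely many values.

*Step 3: choosing the target.* Put $z(s)=\mu(s)-a-s\mathbf 1$. Projection onto a cone gives $z(s)\in\mathcal K^*\subseteq\mathcal C^*$ and $\mu(s)^\top z(s)=0$. Since $\pm\lambda^0\in\mathcal K$, also $(\lambda^0)^\top z(s)=0$.

Choose $M$ such that $M\lambda^0+\mu(s)\in\mathcal C$ for all $s$. Then choose $T$ such that $T+s>0$ for all $s$ and $T\mathbf 1-a-M\lambda^0\ge0$. By (10), for small $\varepsilon>0$ all the points
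$$y^*=y^0+\varepsilon\,(T\mathbf 1-a-M\lambda^0),\qquad y_s=y^0+\varepsilon z(s)$$
lie in $Y$. In particular, $y^*$ is a feasible target.

For $t=\varepsilon(T+s)$ we have
$$y_s-(y^*-t\mathbf 1)=\varepsilon\,(M\lambda^0+\mu(s)).$$
The right side lies in $\mathcal C$ and is orthogonal to $y_s-y^0$. So $y_s$ minimizes the scalar product with it over $Y$. This is the optimality condition for the projection of $y^*-t\mathbf 1$, and therefore $y(t)=y_s$.

*Step 4: counting.* Let $N$ be the size of the front. By Proposition 2, the values of $s$ split into at most $3N$ classes, on each of which $y_s$ is an affine function of $s$. On such a class $z(s)$, $\mu(s)$ and every $\xi_v(s)-s$ are affine too. Each $v$ then changes its membership in $Z(s)$ at most once, so the class yields at most $|V|+1$ different sets. Hence
$$N\ge\frac{2^L}{3(L^2+L+1)}=2^{\Omega(\sqrt n)}.\qquad∎$$
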